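# A sharp shift threshold for linear convergence of the modified Perry derivative-free method for nonlinear monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified Perry projection method of Dai, Chen and Wen converges for every value of its shift parameter $\gamma>0$. We show that its speed changes abruptly at an explicit value $\gamma^*(\beta,\ell)$. Here $\beta$ is the constant initial steplength, $\ell$ is a Lipschitz bound, and $\beta\ell<1$. If $\gamma>\gamma^*$, the worst-case complexity on solvable $\ell$-Lipschitz monotone equations is $\Theta(\epsilon^{-2})$. Under a local error bound the convergence is then R-linear, even if the bound $\ell$ holds only near the solution. If $\gamma<\gamma^*$, the residual decays like $1/k$ on some strongly monotone Lipschitz equation in $\mathbb R^3$ whose Jacobian at the solution has norm less than $\ell$. When $\beta>1$ and $\gamma$ is below a second explicit value, the worst-case complexity is $\Theta(\epsilon^{-4})$.

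**Keywords:** Monotone equations; Perry's conjugate gradient method; Projection method; Convergence rate; Lower bound.

**Mathematics Subject Classification** 65H10, 90C25.

## 1. Introduction

This paper concerns the system
$$F(x)=0,\tag{1.1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is Lipschitz continuous and monotone, that is,
$$\langle F(x)-F(y),x-y\rangle\ge0,\qquad\forall x,y\in\mathbb R^n.\tag{1.2}$$

Solodov and Svaiter [1] solved (1.1) by projecting each iterate onto a separating hyperplane. Li and Li [2] combined this step with conjugate gradient directions and a line search weighted by the residual at the trial point. Dai, Chen and Wen [3] used the same line search with the Livieris–Pintelas modification [4] of Perry's direction [5], and put a shift $\gamma$ in the denominator of the conjugate parameter. They proved that $\liminf\|F(x_k)\|=0$ for every $\gamma>0$, without a rate. Awwal et al. [6], Koorapetse et al. [7] and Hamiss et al. [8] have since given other globally convergent Perry-type methods.

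Rates are known for related methods. Liu and Duan [9] obtained linear convergence of spectral projection methods, and Kimiaei et al. [10] gave complexity bounds for an inertial method. The extragradient method [11] needs $\Theta(\epsilon^{-2})$ iterations to reach a residual $\epsilon$ (see [12]), while anchoring attains $O(\epsilon^{-1})$ [13]. The estimates in [3] give only $O(\epsilon^{-4})$. We know of no published sharp rate for that method.

We study how far this guarantee can be improved when the initial steplength $\beta$ satisfies the extragradient condition $\beta\ell<1$. Define
$$\gamma^*(\beta,\ell)=\max_{0\le q\le\beta\ell}\Gamma(\beta,q),\qquad
\Gamma(\alpha,q)=q-\frac{q(1+q)}{\alpha}+\sqrt{q(1-q)\Big(\ell^2-\frac{q^2}{\alpha^2}\Big)}.\tag{1.3}$$
For $\gamma\ne\gamma^*$, we prove that R-linear convergence is guaranteed on all strongly monotone Lipschitz equations with Lipschitz modulus at most $\ell$ at the solution if and only if $\gamma>\gamma^*$. For globally $\ell$-Lipschitz monotone equations, the complexity exponent is $2$ above the threshold, and it is $4$ when $\beta>1$ and $\gamma$ is small. The failures are caused by the Perry term: without it, the method has the faster rates whenever $\beta\ell<1$.

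Section 2 recalls the method. Section 3 proves the upper bounds, and Section 4 constructs the examples.

## 2. Motivation and the algorithm

Write $F_k=F(x_k)$. The directions of [3] are
$$d_0=-F_0,\qquad d_{k+1}=-F_{k+1}+b_k\Big(d_k-\frac{F_{k+1}^Td_k}{\|F_{k+1}\|^2}F_{k+1}\Big),\tag{2.1}$$
$$b_k=\frac{F_{k+1}^T(y_k-s_k)}{d_k^T(y_k+\gamma s_k)},\qquad s_k=z_k-x_k,\quad y_k=F(z_k)-F_k.\tag{2.2}$$

**Assumption (A).** $F$ is monotone and $L$-Lipschitz, its zero set $S$ is nonempty, and $\operatorname{dist}(x_0,S)\le R$.

**Algorithm 2.1** ([3]).

**Step 0:** Choose $x_0$, constants $\beta,\gamma,\sigma>0$ and $\rho\in(0,1)$. Set $k=0$.

**Step 1:** If $F_k=0$, stop. Otherwise form $d_k$ by (2.1) and (2.2).

**Step 2:** Take the largest $\alpha_k\in\{\beta\rho^i:i\ge0\}$ for which $z_k=x_k+\alpha_kd_k$ satisfies
$$-F(z_k)^Td_k\ge\sigma\alpha_k\|F(z_k)\|\,\|d_k\|^2.\tag{2.3}$$

**Step 3:** If $F(z_k)=0$, stop. Otherwise set
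$$x_{k+1}=x_k-\lambda_kF(z_k),\qquad\lambda_k=-F(z_k)^Ts_k/\|F(z_k)\|^2,\tag{2.4}$$
increase $k$ by one and return to Step 1.

We consider runs that do not stop. The first lemma collects estimates from [1, 3].

**Lemma 2.1** *Under (A), there are positive constants $C,\underline\alpha$, depending only on $L$, $R$ and the parameters, such that for all $k$ and $x^*\in S$,*
$$F_k^Td_k=-\|F_k\|^2,\quad\|d_k\|\le C\|F_k\|,\quad\alpha_k\ge\underline\alpha,\quad\|x_{k+1}-x_k\|\ge\sigma\underline\alpha^2\|F_k\|^2,\tag{2.5}$$
$$\|x_{k+1}-x^*\|^2=\|x_k-x^*\|^2-\|x_{k+1}-x_k\|^2-2\lambda_kF(z_k)^T(z_k-x^*).\tag{2.6}$$
*Hence $x_k$ and $z_k$ converge to a point of $S$, and $\|F_k\|\le\epsilon$ occurs within $O(\epsilon^{-4})$ iterations.*

**Proof.** Monotonicity gives $|b_k|\|d_k\|\le(L+1)\|F_{k+1}\|/\gamma$, so we may take $C=1+(L+1)/\gamma$. Identity (2.6) follows from (2.4), and its last term is nonpositive. Thus $\|F_k\|\le LR$, and every trial residual is at most $M=(1+\beta LC)LR$. A rejected steplength $\alpha$ satisfies $\|F_k\|^2\le\alpha(L+\sigma M)\|d_k\|^2$, which bounds $\alpha_k$ below. By (2.3), $\|x_{k+1}-x_k\|\ge\sigma\|s_k\|^2$. Summing (2.6) bounds $\sum\|F_k\|^4$. So a cluster point lies in $S$, and by (2.6) it is the limit. ∎

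The test (2.3) can accept a point where $F(z_k)$ is almost orthogonal to $d_k$, and then the iterate hardly moves. Since $y_k$ is measured at the trial point, $b_k$ need not be small after such a step. The poor direction may therefore reproduce itself. The number $\gamma^*$ decides whether this can continue indefinitely.

## 3. Convergence rate analysis

The function $\gamma^*$ is continuous. Taking $q=(\beta\ell)^2/10$ in (1.3) gives, for $\beta\ell<1$,
$$\gamma^*\ge(\sqrt{0.0891}-0.11)\beta\ell^2>\tfrac3{16}\beta\ell^2.\tag{3.1}$$

The next lemma excludes long blocks of short steps. Arguments of this kind go back to Gilbert and Nocedal [14], who assume that the conjugate parameter is small after a short step. We use monotonicity between different trial points instead.

**Lemma 3.1** *Let (A) hold, $\ell>0$ and $\beta\ell<1$.*

*(i) If $\gamma>\gamma^*(\beta,\ell)$, there are $N$ and $\delta>0$, depending only on $\ell,L,R$ and the parameters, such that no $N+1$ consecutive steps all satisfy*
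$$\|y_j\|\le\ell\|s_j\|,\qquad\|x_{j+1}-x_j\|<\delta\|F_j\|.\tag{3.2}$$

*(ii) If $\gamma>\beta(\beta-2)\ell^2$, the same is true after adding $\|F(z_j)\|<\delta\|F_j\|$ to (3.2).*

**Proof.** Fix $N$, and suppose that such blocks exist for a sequence $\delta\to0$. Number their steps $0,\dots,N$, translate the first iterate to the origin, and divide all vectors by the norm of the first residual. These vectors span a space of bounded dimension, so we can apply isometries and pass to a subsequential limit.

In the limit, all iterates coincide and all $F_j$ equal one unit vector $g$. Moreover,
$$d_j=-(g+v_j),\quad v_j\perp g,\quad\|v_j\|\le C,\quad\alpha_j\in[\underline\alpha,\beta].$$
The limit $h_j$ of $F(z_j)$ is orthogonal to $d_j$, because $|F(z_j)^Ts_j|=\|F(z_j)\|\|x_{j+1}-x_j\|$. Put $f_j=g^Th_j$ and $q_j=1/(1+\|v_j\|^2)$. Then (2.1) and (2.2) become
$$v_{j+1}=b_jv_j,\qquad b_j=\frac{f_j-1+\alpha_j}{1+\gamma\alpha_j/q_j}.\tag{3.3}$$

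The vector $h_j-g$ has norm at most $X_j=\ell\alpha_j/\sqrt{q_j}$. Its component along the unit vector $\sqrt{q_j}(g+v_j)$ is $-\sqrt{q_j}$. Therefore
$$q_j\le\ell\alpha_j,\qquad f_j-1\le-q_j+\sqrt{(1-q_j)(X_j^2-q_j)}.\tag{3.4}$$
In particular,
$$\|v_j\|^2\ge\frac1{\beta\ell}-1>0,\qquad0\le j\le N.\tag{3.5}$$
It suffices to show that $|b_0\cdots b_{N-1}|$ is exponentially small in $N$, since this contradicts (3.5) for large $N$.

(i) By (3.4), the numerator of $b_j$ is at most $1+\Gamma(\alpha_j,q_j)\alpha_j/q_j$. As $\Gamma$ increases with $\alpha$ and $\alpha_j/q_j\ge1/\ell$,
$$b_j\le\frac{\ell+\gamma^*}{\ell+\gamma}<1.$$

Now suppose $b_j<0$. By (3.1), the denominator in (3.3) is at least $1+3X_j^2/16$. Also $1-f_j\le X_j$. Hence
$$|b_j|\le\frac{X_j}{1+3X_j^2/16}\le\frac2{\sqrt3},\qquad
|b_j|\le\frac{\min\{1,X_j\}}{1+3X_j^2/16}\le\frac{16}{19}\quad\text{if }f_j\ge0.$$

Let $i<j$ be successive indices at which $b$ is negative. Then $v_j=-\kappa v_i$ with $\kappa>0$. Monotonicity between $z_i$ and $z_j$ gives
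$$0\le(h_i-h_j)^T(s_i-s_j)=\alpha_j(1+\kappa)f_i+\alpha_i(1+\kappa^{-1})f_j.$$
So one of $f_i,f_j$ is nonnegative, and $|b_ib_j|\le32/(19\sqrt3)<1$. Grouping the negative factors in pairs proves the claim.

(ii) Here $h_j=0$, so $f_j=0$ and $X_j\ge1$. Thus $\alpha_j/q_j\ge1/(\beta\ell^2)$, and
$$|b_j|\le\frac{\max\{1,\beta-1\}}{1+\gamma/(\beta\ell^2)}<1.\qquad∎$$

We write $\operatorname{lip}F(\bar x)=\limsup_{x,y\to\bar x}\|F(x)-F(y)\|/\|x-y\|$. For a $C^1$ map this equals $\|F'(\bar x)\|$.

**Theorem 3.1** *Let (A) hold, $\beta\ell<1$ and $\gamma>\gamma^*(\beta,\ell)$.*

*(i) If $L\le\ell$, then $\|F_k\|\le\epsilon$ occurs within $O(\epsilon^{-2})$ iterations, with a constant independent of $n$.*

*(ii) Let $\bar x=\lim x_k$. If $\operatorname{lip}F(\bar x)\le\ell$, and $\|F(x)\|\ge m\operatorname{dist}(x,S)$ near $\bar x$ for some $m>0$, then $x_k\to\bar x$ R-linearly.*

**Proof.** (i) While $\|F_j\|>\epsilon$, Lemma 3.1(i) and (2.6) show that every $N+1$ steps reduce $\|x_j-x^*\|^2$ by at least $\delta^2\epsilon^2$.

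(ii) Enlarge $\ell$ slightly, keeping $\beta\ell<1$ and $\gamma>\gamma^*$. Then $\|y_j\|\le\ell\|s_j\|$ for large $j$. Thus every $N+1$ late steps reduce $\operatorname{dist}(x_j,S)^2$ by the factor $1-\delta^2m^2$. Finally, (2.6) gives $\|x_j-\bar x\|\le2\operatorname{dist}(x_j,S)$. ∎

**Remark 1.** The order in (i) is exact, by the standard rotation example (compare [12]). For $F(x)=4i\epsilon x$ on $\mathbb C$, the last term of (2.6) vanishes and $|x_{k+1}-x_k|\le4\beta C\epsilon|x_k|$. Halving $|x_0|=1$ therefore takes at least a constant multiple of $\epsilon^{-2}$ steps.

**Remark 2.** If every $b_k$ is replaced by zero, then $v_j=0$ already contradicts (3.5). Theorem 3.1 then needs only $\beta\ell<1$.

**Theorem 3.2** *Let $F$ be strongly monotone and Lipschitz, with zero $x^*$ and $\operatorname{lip}F(x^*)\le\ell$. If $\beta\ell<1$ and $\gamma>\beta(\beta-2)\ell^2$, then $\|F_k\|=O(1/k)$. The condition on $\gamma$ is automatic when $\beta\le2$.*

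**Proof.** Enlarge $\ell$ slightly, put $r_j=\|x_j-x^*\|$, and let $m$ be the monotonicity modulus. By Lemma 3.1(ii), every late block of $N+1$ steps contains a step with $\|x_{j+1}-x_j\|\ge\delta mr_j$ or $\|F(z_j)\|\ge\delta mr_j$. In the second case, (2.5) gives
$$\lambda_jF(z_j)^T(z_j-x^*)\ge mL^{-2}\|x_{j+1}-x_j\|\,\|F(z_j)\|\ge cr_j^3$$
for some $c>0$. In either case, (2.6) shows that $1/r_{j+1}-1/r_j$ is bounded below by a positive constant. ∎

## 4. Lower bounds

We identify $\mathbb R^2$ with $\mathbb C$, so that $\langle a,b\rangle=\operatorname{Re}(\bar ab)$.

### 4.1 Sharpness of the threshold

Throughout this subsection, $\beta\ell<1$ and $0<\gamma<\gamma^*(\beta,\ell)$. We first construct a slow run that starts with a deflected direction. We then show how to reach it from $d_0=-F_0$.

For $t>0$ put
$$w=1+it,\quad q=\frac1{1+t^2},\quad f=2-\beta+\frac{\gamma\beta}q,\quad h=-\frac{ifw}t,\quad\mu=\frac{1-h}{\beta w}.$$
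When $f>0$, direct calculation gives
$$\beta\mu=q+i\,\frac{f-1+q}t,\qquad\frac{\beta\mu h}{|h|^2}=q(1+i\kappa),\qquad\kappa=\frac{t(f-1)}f.\tag{4.1}$$

**Lemma 4.1** *There are $t>0$ with $f>0$ and $|\mu|<\ell$, a $C^1$ map $G$ near $0\in\mathbb C$ with $G(0)=0$ and $G'(0)=\mu$, a constant $\chi>0$, and points $x^\circ\ne0$ arbitrarily near $0$ with the following properties.*

*(i) Started at $x^\circ$ with direction $-wG(x^\circ)$, the iteration for $G$ always accepts $\alpha_k=\beta$. Moreover, $G(x_k)=\mu x_k$, $z_k=hx_k$, and $k|x_k|$ has a positive finite limit.*

*(ii) Let $\Sigma$ be the closure of $\{x_k,z_k\}$. For $x\in\Sigma$, the number $\xi=(x^\circ-x)/G(x^\circ)$ satisfies either $|\xi|>\chi$ or $\min\{\operatorname{Re}\xi,-\operatorname{Im}\xi\}\ge\chi|\xi|$.*

**Proof.** Choose $q\in(0,\beta\ell)$ with $\Gamma(\beta,q)>\gamma$. This inequality says that $\operatorname{Im}(\beta\mu)<\sqrt{\beta^2\ell^2-q^2}$. If $\operatorname{Im}\mu<0$, increase $t$ until $\operatorname{Im}\mu=0$. In either case we obtain $|\mu|<\ell$ and $f\ge1-q>0$.

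Put $\vartheta(x)=\arg x-\kappa\log|x|$ modulo $2\pi$. The expression $-\arctan(1/t)-\kappa\log|h|$ is analytic in $t$ on the half-line where $f>0$, and it tends to $-\infty$ as $t\to\infty$. After a small change of $t$, we may therefore assume $\vartheta(h)\ne0$.

Consider a step with $|x|=r$, residual $\mu x$, direction $-w\mu x$ and steplength $\beta$. Its trial point is $hx$. Prescribe the residual there as $H\mu x$, where
$$\langle H,w\rangle=Kr,\qquad K=2\sigma\beta|h\mu||w|^2.\tag{4.2}$$
The next iterate is $\phi x$, where $\phi=1-\lambda\mu H$ and $\lambda=\beta Kr/|H|^2$. If its residual is $\mu\phi x$, then the next direction is $-w\mu\phi x$ exactly when
$$\frac{\langle\phi,H-1+\beta w\rangle}{1-Kr+\gamma\beta|w|^2}\,\operatorname{Im}\frac w\phi=t.\tag{4.3}$$
At $r=0$, equations (4.2) and (4.3) reduce to $\langle H,w\rangle=0$ and $\operatorname{Re}H=f$. This is a nonsingular linear system with solution $h$. The implicit function theorem gives a smooth solution $H(r)$ with $H(0)=h$. The choice of $K$ ensures (2.3) for small $r$.

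Take a small $x^\circ$ with $\vartheta(x^\circ)=0$, and iterate $x_{k+1}=\phi(r_k)x_k$, where $r_k=|x_k|$. By (4.1),
$$\phi(r)=1-Kq(1+i\kappa)r+O(r^2).$$
Thus $kr_k\to1/(Kq)$, $\sum r_k^2=O(|x^\circ|)$ and $\vartheta(\phi(r_k))=O(r_k^2)$. Consequently, $\vartheta(x_k)$ stays within $O(|x^\circ|)$ of $0$, and $\vartheta(z_k)$ stays within $O(|x^\circ|)$ of $\vartheta(h)$.

Choose a smooth periodic function $\psi$ equal to $0$ near $0$ and to $1$ near $\vartheta(h)$. Define
$$G(x)=\mu x+\psi(\vartheta(x))\,\mu x\Big(\frac{H(|x|/|h|)}h-1\Big).$$
The second term has derivative $O(|x|)$, and $G$ takes all the prescribed values. This proves (i).

For (ii), the ratios $z_k/x^\circ$ stay away from $1$ because $\vartheta(h)\ne0$. Also,
$$x_k/x^\circ=\exp\big(-(\mu h+O(|x^\circ|))T_k\big),\qquad T_k=\sum_{j<k}\lambda_j,$$
and $\operatorname{Re}(\mu h)>0$. If $\xi$ is small and nonzero, then $T_k$ is small and $\xi/T_k$ is close to $h=f-if/t$. ∎

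Fix this $t$. For $0<\eta<\min\{1,f\}/2$, put
$$B=\beta-1+\eta,\qquad D(s)=1-\eta+\gamma\beta(1+s^2),\qquad\Phi_p(s)=\frac{Bs+ps^2}{D(s)}.$$

**Lemma 4.2** *For some arbitrarily small $\tau>0$ there are $N$, numbers $t_0=-\tau$ and $t_1,\dots,t_N\in(0,t]$ with $t_{N-1}=t_N=t$, and positive numbers $p_0,\dots,p_{N-1}$ such that*
$$t_1=\frac{Bt_0+p_0t_0^2}{D(t_0)+t_0^2},\qquad t_{k+1}=\Phi_{p_k}(t_k)\quad(1\le k<N),\tag{4.4}$$
$$(p_{k+1}-p_k)(t_{k+1}-t_k)>-\eta\quad(0\le k\le N-2).\tag{4.5}$$

**Proof.** Set $p_{N-1}=\bar p=(D(t)-B)/t=(f-2\eta)/t>0$, so that $\Phi_{\bar p}(t)=t$. Let $\delta>0$ be small.

Suppose first that $B<D(0)$. Put $t_k=t(1+\delta)^{k+1-N}$ for $1\le k<N$, and determine $p_k$ from (4.4). Then
$$D(0)-B\le p_kt_k\le2D(t)+|B|.$$
For $k\ge1$, the left side of (4.5) exceeds $-\delta p_kt_k$, which suffices for small $\delta$. Choose $B'>\max\{B,0\}$ with $B'(B'-B)<D(0)(D(0)-B)$, and put $p_0=B'/\tau$. For large $N$, the first equation in (4.4) has a solution $\tau$ tending to zero. Finally, $p_0t_1<D(0)-B\le p_1t_1$, so (4.5) also holds for $k=0$.

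Suppose next that $B\ge D(0)$. Then $(D(s)-B)/s$ is increasing. Hence $\Phi_p(s)>s$ on $(0,t]$ for $p=\bar p+\delta$. The intermediate value theorem gives a backward orbit of $t$ under $\Phi_p$ that decreases to $0$. Take $t_2<\dots<t_{N-1}$ from this orbit, with $p_2=\dots=p_{N-2}=p$. If $\delta t<\eta$, then (4.5) holds for $k\ge2$.

Fix any $\tau>0$ and let $p_0=p_1$ decrease to $B/\tau$. The values $t_1,t_2$ given by (4.4) are positive and tend continuously to zero. For large $N$ we can therefore match the required $t_2$, and (4.5) holds for $k=0,1$. ∎

**Theorem 4.1** *Let $\beta\ell<1$ and $0<\gamma<\gamma^*(\beta,\ell)$. For any $\sigma,\rho$ there are a strongly monotone Lipschitz map $F:\mathbb R^3\to\mathbb R^3$ and a starting point with the following properties. The map is $C^1$ near its zero $x^*$, and $\|F'(x^*)\|<\ell$. Algorithm 2.1 never backtracks, and both $k\|F(x_k)\|$ and $k\|F(z_k)\|$ have positive finite limits.*

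**Proof.** We work in $\mathbb C\times\mathbb R$, whose components we call horizontal and vertical. We place $N$ steps before the run of Lemma 4.1.

Divide the horizontal components of all points and values by $G(x^\circ)$, and the vertical ones by $r=|G(x^\circ)|$. This leaves the algorithm unchanged, except that $\sigma$ becomes $\sigma r$. Now $G(x^\circ)=1$, the set $\Sigma$ is bounded uniformly in $r$, and $G\to\mu x$ in $C^1$ on bounded sets as $r\to0$.

Put $m=\operatorname{Re}\mu=q/\beta$. Fix
$$\eta<\min\Big\{\frac12,\frac f2,\frac{4q}{1+4/t^2}\Big\},$$
and apply Lemma 4.2 with $\tau<\min\{1/(2t),m\chi/4\}$. Below, $V$ is chosen large and then $r$ small. Set
$$w_k=1+it_k,\quad h_k=\eta-ip_kw_k,\quad V_k=V^{N-k},\quad c_0=1,\quad c_k=1+\frac{N-k}V\ \ (k\ge1).$$
Prescribe
$$F(x_0)=(w_0,0),\qquad F(x_k)=(c_k,0)\ \ (1\le k\le N),\qquad F(z_k)=(c_kh_k,V_k)\ \ (k<N).$$
The points are defined backwards from $x_N=(x^\circ,0)$ by
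$$x_k=x_{k+1}+\lambda_kF(z_k),\qquad\lambda_k=\frac{\beta\eta c_k^2}{\|F(z_k)\|^2},\qquad z_k=x_k-\beta(c_kw_k,0).$$

We have $\langle h_k,w_k\rangle=\eta$ and $\operatorname{Re}h_k=\eta+p_kt_k$. Thus (2.1), (2.2) and (4.4) give $d_k=-(c_kw_k,0)$ by induction, and (2.4) holds. The test (2.3) holds for small $r$. At step $N$ the state is that of Lemma 4.1.

Put $F(x,0)=(G(x),0)$ for $x\in\Sigma$. We claim that $[a,b]=\langle F(a)-F(b),a-b\rangle$ is positive whenever $a$ is one of the $2N$ new points and $b$ is any other prescribed point. Note that $x_k-x_{k+1}$ has horizontal part $O(V^{-2})$ and vertical part asymptotic to $\beta\eta/V_k$. There are five cases.

1. *The points $z_k,x_j$, with $j,k<N$.* The vertical contribution is at least $-O(1/V)$. The horizontal contribution has limit at least $\beta(1-\tau t-\eta)>0$.

2. *The points $z_k,z_{k+1}$, with $k\le N-2$.* The limit is $\beta\eta+\beta(p_{k+1}-p_k)(t_{k+1}-t_k)$, which is positive by (4.5).

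3. *The point $z_k$, with $k\le N-2$, and either $z_j$ with $j\ge k+2$ or a point of $\Sigma$.* The vertical contribution tends to $+\infty$, and the horizontal one is bounded.

4. *The point $z_{N-1}$ and a point of $\Sigma$.* The vertical contribution tends to $\beta\eta$. The horizontal position of $z_{N-1}$ tends to $h/\mu$, and $|h_{N-1}-h|^2=\eta^2(1+4/t^2)$. The horizontal contribution is therefore at least $-\eta^2(1+4/t^2)/(4m)-o(1)$. The sum is positive by the choice of $\eta$.

5. *The point $x_j$, with $j<N$, and a later iterate or a point of $\Sigma$.* For $j<k\le N$, the horizontal part of $x_j-x_k$ is a positive combination of $h_j,\dots,h_{k-1}$. The difference $F_j-F_k$ is positive real if $j\ge1$, and is $-i\tau+O(1/V)$ if $j=0$. In each case it has positive inner product with these $h$'s, so $[x_j,x_k]>0$.

   For $x\in\Sigma$, let $e=F_j-1$ and $\xi=x^\circ-x$. Let $\Delta=O(V^{-2})$ be the horizontal part of $x_j-x_N$. Then
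$$[x_j,(x,0)]\ge\langle e,\Delta\rangle+\langle e,\xi\rangle+\tfrac m2|\xi|^2-\ell|\xi||\Delta|,$$
   and the first term is positive. If $|\xi|\le\chi$, Lemma 4.1(ii) gives $\langle e,\xi\rangle\ge\chi|e||\xi|$. This dominates the last term because $|e|\ge1/V$. If $|\xi|>\chi$, the quadratic term dominates because $|e|<m\chi/4$.

Now undo the scaling. On a small closed ball about the origin, put $F(x,\zeta)=(G(x),m\zeta)$. Since $0\in\Sigma$, the strict inequalities persist against all points of this ball. By compactness, the prescribed map is strongly monotone and Lipschitz on its whole domain.

For small $\delta>0$, the map $I-\delta F$ is therefore a contraction. Kirszbraun's theorem [15] states that a Lipschitz map from a subset of $\mathbb R^n$ into $\mathbb R^n$ extends to $\mathbb R^n$ with the same constant. Extending the contraction gives a strongly monotone Lipschitz extension of $F$. Its Jacobian at $0$ has norm $|\mu|<\ell$, and Lemma 4.1(i) gives the limits. ∎

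### 4.2 A quartic lower bound

**Theorem 4.2** *Let $\beta>1$, $\beta L<1$ and*
$$0<\gamma<\gamma_0:=\frac{q_0(\beta-1-q_0)}\beta,\qquad q_0=\min\Big\{\frac{\beta-1}2,\frac{\beta L}{1+\beta L}\Big\}.$$
*For any $\sigma,\rho$ there is $c>0$ such that, for every small $\epsilon$, some problem in $\mathbb R^3$ satisfies (A) with $R=2$ and*
$$\min\{\|F(x_k)\|,\|F(z_k)\|\}>\epsilon\qquad\text{for all }k\le c\epsilon^{-4}.$$

**Proof.** Let $q\in(0,q_0)$ solve $q(\beta-1-q)=\gamma\beta$, and put $\xi=\sqrt{q/(1-q)}$. Then $\gamma<q<1/2$ and $\xi^2<\beta L$. With $\Omega=3\epsilon$, consider
$$F(\zeta,v)=(g(\zeta),i\Omega v),\qquad(\zeta,v)\in\mathbb R\times\mathbb C,\qquad|v_0|=1.$$
We prescribe $g$ at the first coordinates $\zeta_k$ of $x_k$ and $\zeta_k'$ of $z_k$, using $\alpha_k=\beta$. At the end we check that these values have a nondecreasing $L$-Lipschitz interpolant.

Write
$$F_k=(\xi_k|u_k|,u_k),\quad d_k=-(p_k|u_k|,c_ku_k),\quad c_k=a_k+ie_k,\quad g(\zeta_k')=g_k|u_k|.$$
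Then $p_k\xi_k+a_k=1+\xi_k^2$ and $u_{k+1}=\phi_ku_k$, where
$$\phi_k=1-i\lambda_k\Omega(1-i\beta\Omega c_k),\qquad\lambda_k=\frac{\beta(g_kp_k+a_k)}{g_k^2+|1-i\beta\Omega c_k|^2}.\tag{4.6}$$
Put $K=3\sigma\beta/(q(1-q))$. Define $\hat q=q+O(\Omega)$ by
$$1+\hat q-\beta+\gamma\beta/\hat q=(1-q)(1+2\gamma\beta/q)K\Omega.\tag{4.7}$$
This is possible because the left side has a simple zero at $q$. Let $\hat\xi=\sqrt{\hat q/(1-\hat q)}$.

*First phase.* Prescribe $g(\zeta_0)=(\hat\xi+\tau)\Omega$ and $g(\zeta'_{N-1})=(\hat\xi-\delta)\Omega$. At all other points up to and including $\zeta_N$, prescribe $g=\hat\xi\Omega$.

The normalized quantities in these $N$ steps depend smoothly on $(\tau,\delta,\Omega)$, including at $\Omega=0$, where $e_k=0$. At $\delta=\Omega=0$ we have $(p_k,a_k)=(\xi+t_k,1-\xi t_k)$ for $k\ge1$, with
$$t_1=\frac\tau{\gamma(1+\xi^2)}+O(\tau^2),\qquad t_{k+1}=T(t_k):=\frac{t_k}{\gamma(1+t_k^2)}.$$
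On $(0,1]$, the map $T$ is increasing and $T(s)>s$. Also $T(\xi)=q/(\gamma\xi)>1/\xi$. Thus $1/\xi$ has a backward orbit in $(0,\xi)$ that decreases to zero.

For a fixed large $N$, it follows that $a_N$ changes sign on an interval of small positive $\tau$, throughout which $0<t_k<\xi$ for $1\le k<N$. Fix a sufficiently small $\delta>0$. For all small $\Omega$, the intermediate value theorem gives $\tau$ with
$$a_N=K\Omega,\qquad e_N=O(\Omega),\qquad\xi_N=\hat\xi+O(\Omega^2).$$
In this phase the left side of (2.3) is positive of order $\Omega^2$, and the right side is $O(\Omega^3)$. So $\beta$ is accepted.

*Second phase.* For $N\le k\le c'\Omega^{-4}$, prescribe
$$g(\zeta_k)=\xi_N|u_k|,\qquad g(\zeta_k')=M\Omega^4,\qquad M=3\beta K/L.$$
Put
$$\kappa=\frac{\gamma\beta q}{q+2\gamma\beta}<\frac q2,\qquad\theta=\frac{(1-q)(q+2\gamma\beta)}{q+\gamma\beta}\in(0,2),$$
$$W_k=\frac{e_k}{1-a_k},\qquad E_k=a_k-K\Omega-\kappa W_k^2.$$
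We show by induction that
$$|E_k|\le\Omega^{5/4},\qquad-\Omega^{3/4}\le W_k\le\sqrt{4K\Omega/q},\qquad\Omega/2\le|u_k|\le2\Omega.\tag{4.8}$$
These bounds hold at $k=N$. They imply $K\Omega/2\le a_k\le4K\Omega$, $g_k=O(\Omega^3)$ and $\lambda_k=\beta a_k(1+o(1))$. Since $p_k^2=1/(q(1-q))+o(1)$, the choice of $K$ gives (2.3).

By (4.6), $|\phi_k|^2=1-\beta\lambda_ka_k\Omega^2(1+o(1))$. Hence
$$0<|u_k|-|u_{k+1}|\le3\beta K\lambda_k\Omega^4=L(\zeta_k-\zeta_{k+1})=O(\Omega^5).\tag{4.9}$$
For small $c'$, the last bound in (4.8) therefore persists.

Divide the numerator and denominator of (2.2) by $\beta^0\|F_k\|^2$. Up to $O(\Omega^{3/2})$, they become $\beta-\hat q$ and
$$1+\gamma\beta/\hat q-(1-q)(1+2\gamma\beta/q)a_k+(1-q)\gamma\beta e_k^2.$$
By (4.7), $b_k=1+\theta E_k+O(\Omega^{3/2})$.

The complex component of (2.1) is $1-c_{k+1}=b_k(\pi_k-c_k/\phi_k)$, where
$$\pi_k=-\frac{F_{k+1}^Td_k}{\|F_{k+1}\|^2}=1-(1-q)\lambda_k\Omega e_k+O(\lambda_k\Omega^{5/2}).$$
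Since $c_k/\phi_k=c_k+i\lambda_k\Omega c_k+O(\lambda_k\Omega^3)$, we obtain
$$1-a_{k+1}=b_k\big(1-a_k+q\lambda_k\Omega e_k+O(\lambda_k\Omega^{5/2})\big),$$
$$e_{k+1}=b_k\big(e_k+\lambda_k\Omega a_k+O(\lambda_k\Omega^3)\big).$$
Consequently,
$$E_{k+1}=(1-\theta)E_k+O(\Omega^{3/2}),\qquad W_{k+1}=W_k+\lambda_k\Omega\big(a_k-qW_k^2+O(\Omega^2)\big).$$
The first relation preserves the bound on $E_k$. In the second, the increment is $O(\Omega^3)$. It is positive near the lower endpoint in (4.8), and negative near the upper endpoint because $\kappa<q/2$. This proves (4.8).

*Interpolation.* Measure positions and values in units of $\Omega$. At $\delta=\Omega=0$, the first phase satisfies
$$\zeta_0-\zeta_1=\beta\xi+O(\tau),\qquad\zeta_0'=\zeta_1+O(\tau),$$
$$\zeta_{k+1}=\zeta_k-\beta\xi,\qquad\zeta_k'=\zeta_{k+1}-\beta t_k\quad(1\le k<N).$$
Thus $\zeta'_{N-1}$ is the only first-phase point below $\zeta_N$, and its distance from $\zeta_N$ lies strictly between $0$ and $\beta\xi$. The prescribed values at these points are nondecreasing, with slopes below $L$ when $\tau$ and $\delta$ are small. These properties persist for small $\Omega$.

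During the second phase, $\zeta_k$ and $g(\zeta_k)$ decrease by $O(c')$. By (4.9), the slopes between these iterates lie in $[0,L]$. For small $c'$, their positions and values remain above those of $\zeta'_{N-1}$, with joining slope below $L$.

The second-phase trial points share one value of $g$, and lie at $\zeta_N-\beta(\xi+1/\xi)+O(c')+o(1)$. The slope joining them to $\zeta'_{N-1}$ is at most $\xi^2/\beta+O(c')+o(1)<L$.

Interpolate linearly, and extend with slope $L$ at both ends. Then $F$ is monotone and $L$-Lipschitz. In the original units, $g$ has a zero within $O(\Omega)$ of $\zeta_0$, so $R=2$ is valid. Throughout the run, both residuals exceed $\Omega/3=\epsilon$. ∎

## 5. Conclusions

For $\beta\ell<1$, the value (1.3) separates guaranteed linear convergence from sublinear convergence. When $\beta\le2$, Theorems 3.2 and 4.1 show that the worst rate below it is exactly $1/k$ on strongly monotone Lipschitz equations with modulus at most $\ell$ at the solution. For $\beta\le1$ we have $\gamma^*\le\ell/2$, so $\gamma>\ell/2$ is a simple safe choice.

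On globally Lipschitz monotone equations with $\beta L<1$, the complexity is $\Theta(\epsilon^{-2})$ for $\gamma>\gamma^*(\beta,L)$. It is $\Theta(\epsilon^{-4})$ for $\beta>1$ and $\gamma<\gamma_0$. Since $\gamma_0\le\gamma^*\le\beta L+L/2$, the ratio of the two thresholds tends to one as $\beta\to\infty$ and $\beta L\to0$.

The example in Theorem 4.1 obeys the bound $\ell$ only near its solution, and its global Lipschitz constant is larger. We have not settled the case $\gamma=\gamma^*$, or the complexity exponent for $\gamma<\gamma^*$ outside the range of Theorem 4.2. All results concern the constant initial steplength analysed in [3], rather than the adaptive one used in its experiments.
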